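\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Corr}{Corollary}
\newcommand{\Mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}_{\alpha}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sub-additivity of value-at-risk for max-stable losses:\\ the exact tail threshold at levels of $99.9\%$ and above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capital requirements are commonly set by the value-at-risk (VaR), which can penalize the pooling of risks. We determine when this happens for max-stable losses, the standard model for dependent extremes. Fix a confidence level $\alpha\geq 0.999$. We prove that the VaR of the sum is at most the sum of the VaRs for all max-stable vectors, of all dimensions, whose shape parameters are at most $\xi$, if and only if
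$$\int_0^\infty (1+u)^{-1-\xi}\,\alpha^{u}\,\dd u\geq 1.$$
The critical shape is about $0.9935$ for $\alpha=0.999$ and tends to $1$ as $\alpha\to1$. For $1/2\leq\alpha<0.999$ the condition remains necessary, and we give a stronger one which is sufficient; it allows $\xi\leq0.63$ at level $0.95$ and $\xi\leq0.92$ at level $0.995$. The results extend to losses aggregated over a region. For power damage functions and typical wind speed parameters, the VaR of the loss per unit area, at any level of at least $0.95$, never exceeds the VaR at a single site, whatever the region and the max-stable dependence.

\medskip
\noindent\textbf{Key words:} Diversification; Insurance; Max-stable random fields; Modified logarithmic Sobolev inequality; Spatial risk measures; Sub-additivity; Value-at-risk.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60E15; 60G55; 60G70; 91G70.
\end{abstract}

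\section{Introduction}

A windstorm damages many insured buildings at once, and the capital held against such events is set by a high quantile of the total loss, the value-at-risk (VaR). The confidence level $\alpha$ is $0.995$ under Solvency II, and $0.999$ in the Basel II rules for credit and operational risk. However, the inequality
\begin{equation}\label{Eq_Sub}
\VaR(Y_1+\dots+Y_n)\leq \VaR(Y_1)+\dots+\VaR(Y_n)
\end{equation}
can fail \citep{artzner}, in which case pooling increases the required capital. It is therefore important to know when it holds for the models used to describe extreme events.

\citet{koch17,koch19a} introduced spatial risk measures in order to quantify diversification over a geographical region, and \citet{koch19b} applied them to wind losses modelled by powers of max-stable random fields. For the variance, the latter paper establishes diversification over disks and squares of any size. For VaR, no tractable formula is available, and diversification is obtained only in the limit of large regions, for Brown--Resnick fields and costs with finite variance.

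Outside the spatial setting, the known results for such losses are also asymptotic. For regularly varying losses, the limit as $\alpha\to1$ of the ratio of the two sides of \eqref{Eq_Sub} is at most $1$ when the mean is finite; see \citet{barbe}, \citet{enw}, \citet{mainik} and \citet{danielsson}. \citet{degen} give second-order terms, and \citet{cheung} treat heterogeneous tails. In these results the level required depends on the joint law, so they do not decide \eqref{Eq_Sub} at a prescribed $\alpha$. Some restriction on $\alpha$ is unavoidable, since integrable losses satisfy \eqref{Eq_Sub} at all levels only if they are comonotonic \citep{imamura}. For many infinite-mean models the reverse inequality holds at all levels \citep{cew,clw}. Fixed levels beyond which \eqref{Eq_Sub} holds are known for elliptical laws \citep{ems}, for certain independent symmetric losses \citep{ibragimov} and for squares of centred Gaussian variables \citep{szekely}. The last result is the closest in spirit to ours.

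The main goal of this paper is to decide \eqref{Eq_Sub} at a fixed level, simultaneously for all max-stable vectors of all dimensions. Let $\xi^*(\alpha)$ be the solution in $\xi$ of
$$\int_0^\infty (1+u)^{-1-\xi}\,\alpha^{u}\,\dd u=1.$$
We prove that, \emph{for $\alpha\geq0.999$, inequality \eqref{Eq_Sub} holds for all max-stable vectors with shape parameters at most $\xi$ if and only if $\xi\leq\xi^*(\alpha)$} (Theorem \ref{Th_Exact}). Moreover, $1-\xi^*(\alpha)\sim(1-\alpha)\log(1/(1-\alpha))$ as $\alpha\to1$. Thus the asymptotic boundary $\xi=1$ between finite and infinite means is replaced, at a fixed level, by an explicit curve. The vectors which determine this curve are almost comonotonic: each storm hits all sites but one with the same strength. For $1/2\leq\alpha<0.999$ we do not obtain the exact threshold. There, $\xi\leq\xi^*(\alpha)$ is still necessary (Proposition \ref{Prop_Nec}), and Theorem \ref{Th_Lower} gives an explicit sufficient condition.

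The difficulty is that \eqref{Eq_Sub} is an equality for comonotonic losses, so every error term must vanish as the vector approaches comonotonicity. At the critical shape, even the first-order benefit of diversification vanishes. We condition on the largest storm, which turns the probability of a large loss into the time spent above a curve by an increasing process. We bound that time to second order and compare the result with a second-order benefit computed site by site. The argument for lower levels is different and rests on the logarithmic Sobolev inequality of \citet{wu}.

Section \ref{Sec_Setting} presents the setting and the tools. Section \ref{Sec_Vectors} contains the results for max-stable vectors. Section \ref{Sec_Spatial} transfers them to spatial risk measures and wind losses, and Section \ref{Sec_Conclusion} concludes. Vectors are written in bold, and operations on them are componentwise. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $x_+=x\vee0$, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\nu$ is the Lebesgue measure. Throughout,
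$$t=-\log\alpha .$$

\section{Spatial risk measures and max-stable losses}\label{Sec_Setting}

\subsection{Value-at-risk and sub-additivity}

For a random variable $Y$ and $\alpha\in(0,1)$, let $\VaR(Y)=\inf\{y:\Pp(Y\leq y)\geq\alpha\}$. Following \citet{koch19b}, let $\mathcal{A}$ be the family of compact subsets of $\mathbb{R}^2$ with positive area, and $\mathcal{C}$ the family of jointly measurable random fields on $\mathbb{R}^2$ whose paths are almost surely (a.s.) locally integrable. The spatial risk measure associated with VaR is
$$\mathcal{R}_{3,\alpha}(A,C)=\VaR\left(\frac1{\nu(A)}\int_A C(\Mb x)\,\nu(\dd\Mb x)\right),\qquad A\in\mathcal{A},\ C\in\mathcal{C}.$$

A random vector $\Mb Z=(Z_1,\dots,Z_n)$ is simple max-stable if $\Pp(Z_i\leq z)=e^{-1/z}$ for $z>0$ and, for each $m\geq1$, the maximum of $m$ independent copies of $\Mb Z$ has the law of $m\Mb Z$. A random field is simple max-stable if its finite-dimensional margins are. For $z>0$ and $\xi\in\mathbb{R}$, put
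$$g_\xi(z)=\int_0^{\log z}e^{\xi u}\,\dd u .$$
This equals $(z^\xi-1)/\xi$ for $\xi\neq0$, and it is non-decreasing in both $z$ and $\xi$. A general max-stable vector has components $Y_i=\eta_i+\tau_i\,g_{\xi_i}(Z_i)$, with $\Mb Z$ simple max-stable. They follow generalized extreme-value (GEV) laws with locations $\eta_i\in\mathbb{R}$, scales $\tau_i>0$ and shapes $\xi_i\in\mathbb{R}$.

We call $(\alpha,\xi)$ \emph{admissible} if \eqref{Eq_Sub} holds for every $n$ and every max-stable vector $(Y_1,\dots,Y_n)$ with $\xi_1,\dots,\xi_n\leq\xi$.

\begin{Lem}\label{Lem_Red}
The pair $(\alpha,\xi)$ is admissible if and only if
$$\Pp\Big(\sum_{i=1}^n w_i\,g_\xi(tZ_i)\leq0\Big)\geq\alpha$$
for every $n$, every simple max-stable $\Mb Z$ and all positive weights $w_i$ summing to $1$.
\end{Lem}
\begin{proof}
Since $\VaR(Z_i)=1/t$, we have $Y_i-\VaR(Y_i)=\tau_it^{-\xi_i}g_{\xi_i}(tZ_i)\leq\tau_it^{-\xi_i}g_{\xi}(tZ_i)$, with equality if $\xi_i=\xi$. It remains to note that $\VaR(Y)\leq y$ is equivalent to $\Pp(Y\leq y)\geq\alpha$.
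\end{proof}

\subsection{Poisson representation}\label{Subsec_Poisson}

Let $\xi\in(0,1)$, and fix $\Mb Z$ and the weights. We write
$$a=1/\xi,\qquad \delta=1-\xi,\qquad \av{\Mb y}=\sum_{i=1}^n w_iy_i,\qquad \Mb X=(t\Mb Z)^\xi,\qquad L=\av{\Mb X}.$$
By Lemma \ref{Lem_Red}, the inequality to be proved is
\begin{equation}\label{Eq_Goal}
\Pp(L\leq1)\geq\alpha .
\end{equation}
Each $X_i$ has distribution function $F(z)=\exp(-tz^{-a})$ and mean $\Gamma(\delta)t^\xi\leq t^\xi/\delta$. We may take $\Mb X$ to be the maximum of the points of a Poisson process $N$ on $[0,\infty)^n\setminus\{\Mb 0\}$ whose intensity $\Lambda$ is homogeneous of order $-a$ and satisfies $\Lambda(y_i>z)=tz^{-a}$ \citep[Chapter 5]{resnick}. We refer to these points as storms.

We use four facts, valid for any Poisson process $N$ with $\sigma$-finite intensity $\Lambda$. For a functional $f$ of $N$, let $f^{+\Mb y}$ and $f^{-\Mb y}$ be its values after adding and removing the point $\Mb y$, and let $\Delta_{\Mb y}f=f^{+\Mb y}-f$.
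\begin{enumerate}
\item Mecke equation: $\E\sum_{\Mb y\in N}f_{\Mb y}=\E\int f_{\Mb y}^{+\Mb y}\,\Lambda(\dd\Mb y)$ for non-negative functionals $f_{\Mb y}$.
\item Poincar\'e inequality: $\mathrm{Var}(f)\leq\E\int(\Delta_{\Mb y}f)^2\,\Lambda(\dd\Mb y)$ for square-integrable $f$.
\item Harris inequality: $\E[f_1f_2]\leq\E f_1\,\E f_2$ if $f_1,f_2$ are bounded, $f_1$ is non-decreasing and $f_2$ is non-increasing under the addition of points.
\item Wu's inequality: for positive integrable $f$,
\begin{equation}\label{Eq_Wu}
\E[f\log f]-\E f\log\E f\leq\E\int\Big(f^{+\Mb y}\log\frac{f^{+\Mb y}}{f}-\Delta_{\Mb y}f\Big)\Lambda(\dd\Mb y).
\end{equation}
\end{enumerate}
For the first three, see \citet[Chapters 4, 18 and 20]{last}; the fourth is Theorem 1.1 in \citet{wu}.

\section{Sub-additivity of value-at-risk for max-stable vectors}\label{Sec_Vectors}

\subsection{A necessary condition}

Define
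$$h(t,\xi)=\int_0^\infty(1+u)^{-1-\xi}e^{-tu}\,\dd u .$$
This function is continuous and strictly decreasing in each argument. For $\alpha\in[1/2,1)$ we have $h(t,-1)=1/t>1>h(t,1)$, so $h(t,\xi)=1$ has a unique solution $\xi^*(\alpha)$, which lies in $(-1,1)$. Let $T$ be a standard exponential variable. For $\xi\in(0,1)$, the substitution $z=(1+u)^{-\xi}$ and an integration by parts give, respectively,
\begin{equation}\label{Eq_h}
\int_0^1F(z)\,\dd z=\xi\alpha\,h(t,\xi),\qquad \E\big[(1+T/t)^{-\xi}\big]=1-\xi\,h(t,\xi).
\end{equation}

\begin{Prop}\label{Prop_Nec}
If $\alpha\in[1/2,1)$ and $\xi>\xi^*(\alpha)$, then $(\alpha,\xi)$ is not admissible.
\end{Prop}
\begin{proof}
Let $E_1,\dots,E_n$ be independent standard exponential variables and
\begin{equation}\label{Eq_Holes}
Z_i=\frac1{n-1}\bigvee_{k\neq i}\frac1{E_k},\qquad i=1,\dots,n.
\end{equation}
This vector is simple max-stable. Put $T_0=(n-1)\min_kE_k$. Then $1/Z_i$ equals $T_0$ for $n-1$ indices and $T_0+T$ for the remaining one, where $T$ is standard exponential and independent of $T_0$. Let
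$$B=-g_\xi\Big(\frac t{t+T}\Big)=\int_0^{T/t}(1+u)^{-1-\xi}\,\dd u .$$
We have $\E B=h(t,\xi)<1$ and, as $\xi>-1$, $0\leq tB\leq T$. If $\sum_ig_\xi(tZ_i)\leq0$ and $T_0\leq t$, then
$$(n-1)\Big(1-\frac{T_0}t\Big)=(n-1)\,g_{-1}\Big(\frac t{T_0}\Big)\leq(n-1)\,g_\xi\Big(\frac t{T_0}\Big)\leq-g_\xi\Big(\frac t{T_0+T}\Big)\leq B .$$
Hence $\sum_ig_\xi(tZ_i)\leq0$ implies $T_0\geq t(1-B/(n-1))$ in all cases. Since $\Pp(T_0\geq s)\leq e^{-ns/(n-1)}$ for every real $s$,
$$\Pp\Big(\sum_{i=1}^ng_\xi(tZ_i)\leq0\Big)\leq e^{-tn/(n-1)}\,\E\exp\Big(\frac{ntB}{(n-1)^2}\Big)=\alpha\Big[1-\frac{t(1-h(t,\xi))}n+O(n^{-2})\Big].$$
This is smaller than $\alpha$ for large $n$, and Lemma \ref{Lem_Red} gives the result.
\end{proof}

\subsection{The exact threshold for $\alpha\geq0.999$}

In this section, $\alpha\in[0.999,1)$ and $\xi=\xi^*(\alpha)$, so that $t\leq0.0010006$ and $h(t,\xi)=1$. We first locate $\delta=1-\xi$.

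\begin{Lem}\label{Lem_Num}
We have
$$6.3\,t\leq\delta\leq0.0073,\qquad \delta^2\leq0.053\,t,\qquad (1+1/t)^\delta\leq1.052 .$$
Moreover, $\delta\sim t\log(1/t)$ as $t\to0$.
\end{Lem}
\begin{proof}
Let $\delta_1=1.05\,t\log(1/t)$. The functions $t\log(1/t)$ and $t\log^2(1/t)$ are increasing on our range, which gives $\delta_1\leq0.0073$, $\delta_1^2\leq0.053\,t$ and $\delta_1\log(1+1/t)\leq0.0502$. As $T$ is stochastically larger than a uniform variable on $(0,1)$,
$$\E\big[(1+T/t)^{\delta_1-1}\big]\leq t\,\frac{(1+1/t)^{\delta_1}-1}{\delta_1}\leq1.026\,t\log(1+1/t)<\delta_1 .$$
By \eqref{Eq_h}, $h(t,1-\delta_1)>1$. Thus $\delta<\delta_1$, which proves the upper bounds. Using \eqref{Eq_h} again,
$$\delta=\E\big[(1+T/t)^{-\xi}\big]\geq te^t\int_t^\infty\frac{e^{-s}}s\,\dd s\geq t\,(\log(1/t)-0.5773)\geq6.3\,t .$$
Finally, the comparison with a uniform variable yields $\delta\leq t(1+1/t)^{\delta}\log(1+1/t)$, and $(1+1/t)^{\delta}\to1$ as $t\to0$ because $\delta<\delta_1$.
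\end{proof}

We now order the storms by their aggregated size. The polar decomposition of $\Lambda$ with respect to $\av{\cdot}$ gives
$$\Mb X=\bigvee_{k\geq1}\rho_k^{-\xi}\,\Mb W_k .$$
Here $\rho_1<\rho_2<\cdots$ are the points of a Poisson process on $(0,\infty)$ with rate $\kappa=\Lambda(\av{\Mb y}>1)$. Independently, the $\Mb W_k$ are independent copies of a non-negative vector $\Mb W$ with $\av{\Mb W}=1$. The ratio $\kappa/t$ is the areal coefficient of \citet{coles}. The margins impose $\kappa\,\E W_i^a=t$, so $\kappa\leq t$ by Jensen's inequality. Put
$$c=(t/\kappa)^\xi\geq1,\qquad \Mb U=\Mb W/c .$$
Then $\E U_i^a=1$ and $\kappa c\leq t$.

Let $\Lambda_1$ be the restriction of $\Lambda$ to $\{\av{\Mb y}<1\}$, that is, the intensity of the storms with $\rho_k>1$. Take a Poisson process of points $(s,\Mb y)$, $s>0$, with intensity $\dd s\,\Lambda_1(\dd\Mb y)$, independent of $\Mb W$. Let $\Mb M_\sigma$ be the maximum of those $\Mb y$ for which $s\leq\sigma$, and put
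$$R_\sigma=\av{\Mb W\vee\Mb M_\sigma}.$$
Given $\rho_1=\sigma$, the ratios $\rho_k/\sigma$, $k\geq2$, form a Poisson process with rate $\kappa\sigma$ on $(1,\infty)$. Therefore
$$\pi(\sigma):=\Pp(R_\sigma>\sigma^\xi)=\Pp(L>1\mid\rho_1=\sigma).$$
The function $\pi$ is non-increasing, because so is $\sigma\mapsto\sigma^{-\xi}\Mb W\vee\bigvee_{\rho_k>\sigma}\rho_k^{-\xi}\Mb W_k$. Let $\bar\sigma=1+1/\kappa$. Since $L>1$ when $\rho_1<1$, the comparison between exponential and uniform variables gives
\begin{equation}\label{Eq_Occ}
\Pp(L\leq1)=e^{-\kappa}\Big[1-\kappa\int_1^\infty e^{-\kappa(\sigma-1)}\pi(\sigma)\,\dd\sigma\Big]\geq e^{-\kappa}\Big[1-\kappa\int_1^{\bar\sigma}\pi(\sigma)\,\dd\sigma\Big].
\end{equation}

The last integral is the expected time spent by $R$ above the curve $\sigma\mapsto\sigma^\xi$. We bound it in terms of the constant $K=a\bar\sigma^{\delta}$ and of the following functions of $\Mb W$:
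$$\mu=\E[R_1\mid\Mb W]-1,\qquad J_{\Mb y}=\av{(\Mb y-\Mb W)_+},\qquad v=\int J_{\Mb y}^2\,\Lambda_1(\dd\Mb y).$$
The bound is modelled on the fluctuation theory of a compound Poisson process around a straight line \citep[see][]{takacs}. The Harris inequality takes the place of the independence of increments.

\begin{Lem}\label{Lem_Occ}
On the event $\{K\mu<1\}$,
$$\int_1^{\bar\sigma}\Pp(R_\sigma>\sigma^\xi\mid\Mb W)\,\dd\sigma\leq a\mu+\mathcal{E},$$
where
$$\mathcal{E}=\frac{aK\mu^2+a(a-1)(\mu^2+v)/2}{1-K\mu}+\frac{K^2v}{2(1-K\mu)^2}.$$
\end{Lem}
\begin{proof}
We argue conditionally on $\Mb W$. The increment caused by a storm $\Mb y$ is $\Delta_{\Mb y}R_\sigma=\av{(\Mb y-\Mb W\vee\Mb M_\sigma)_+}$. It lies in $[0,J_{\Mb y}]$ and does not increase when points are added. Let $j_{\Mb y}=\E\Delta_{\Mb y}R_1$. The removal of a storm changes a coordinate only if that storm alone attains its maximum, so the Mecke equation gives
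\begin{equation}\label{Eq_j}
\int j_{\Mb y}\,\Lambda_1(\dd\Mb y)=\E\sum_{\Mb y}(R_1-R_1^{-\Mb y})\leq\mu,\qquad\mbox{and also}\qquad\int j_{\Mb y}J_{\Mb y}\,\Lambda_1(\dd\Mb y)\leq v .
\end{equation}

Let $f(x)=x^a$ on $[0,\bar\sigma^\xi]$, and extend $f$ linearly with slope $K$. For $\sigma\in[1,\bar\sigma]$, the function $f_\sigma=(f-\sigma)_+$ is convex and $0\leq f_\sigma'(x)\leq K\,\I\{x>\sigma^\xi\}$ almost everywhere. For $r\geq0$, set
$$\Omega(r)=\int_1^{\bar\sigma}\Pp(R_\sigma+r>\sigma^\xi)\,\dd\sigma,\qquad m=\E R_1^a-1 .$$
On $[1,\bar\sigma]$, $R$ is a step function with finitely many jumps, because the coordinates of $\Mb M_1$ are a.s.\ positive and $\Lambda_1(y_i>z)<\infty$ for $z>0$. The non-negative process $f_\sigma(R_\sigma+r)$ starts from $f(R_1+r)-1\leq R_1^a-1+Kr$. Between jumps, it decreases at unit speed when $R_\sigma+r>\sigma^\xi$ and vanishes otherwise. Applying the Mecke equation to the sum of its jumps, we obtain
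$$\Omega(r)\leq m+Kr+\int_1^{\bar\sigma}\!\!\int\E\big[f_\sigma(R_\sigma+r+\Delta_{\Mb y}R_\sigma)-f_\sigma(R_\sigma+r)\big]\,\Lambda_1(\dd\Mb y)\,\dd\sigma .$$
Only storms with $J_{\Mb y}>0$ contribute. By convexity, the term in brackets is at most
$$\Delta_{\Mb y}R_\sigma\cdot\frac{f_\sigma(R_\sigma+r+J_{\Mb y})-f_\sigma(R_\sigma+r)}{J_{\Mb y}} .$$
The first factor is non-increasing under the addition of points and has mean at most $j_{\Mb y}$. The second is non-decreasing and is at most $K\int_0^1\I\{R_\sigma+r+uJ_{\Mb y}>\sigma^\xi\}\,\dd u$. The Harris inequality thus yields
\begin{equation}\label{Eq_Renewal}
\Omega(r)\leq m+Kr+K\int j_{\Mb y}\int_0^1\Omega(r+uJ_{\Mb y})\,\dd u\,\Lambda_1(\dd\Mb y).
\end{equation}
By \eqref{Eq_j}, the non-negative affine function
$$\Omega_0(r)=\frac{m+Kr}{1-K\mu}+\frac{K^2v}{2(1-K\mu)^2}$$
satisfies the reverse of \eqref{Eq_Renewal}. The quantity $\sup_r(\Omega(r)-\Omega_0(r))_+$ is finite, since $\Omega\leq1/\kappa$, and by subtraction it is at most $K\mu$ times itself. Hence $\Omega(0)\leq\Omega_0(0)$. Finally, as $1<a<2$ and $R_1\geq1$, Taylor's formula and the Poincar\'e inequality give
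$$m\leq a\mu+\frac{a(a-1)}2\,\E(R_1-1)^2\leq a\mu+\frac{a(a-1)}2(\mu^2+v).$$
Substituting this in $\Omega_0(0)$ completes the proof.
\end{proof}

We measure the distance from comonotonicity by
$$V=\E\av{\ell(\Mb U)},\qquad\mbox{where}\quad \ell(u)=\frac{u^a-1-a(u-1)}{\delta}\,\I\{u>1\}=\frac{\xi u^a+\delta-u}{\xi\delta}\,\I\{u>1\}.$$
It is finite because $\E U_i^a=1$. For the vector \eqref{Eq_Holes} with equal weights, $c-1$ is of order $1/n$ and $V$ is of order $1/n^2$. The next lemma gives the second-order benefit of diversification.

\begin{Lem}\label{Lem_Mean}
We have $a\,\E\mu\leq a(c-1)-c\,(\delta-2at)\,V$.
\end{Lem}
\begin{proof}
Fix $i$, write $U=U_i$, and let $M$ be the $i$-th coordinate of $\Mb M_1$. The function $\psi(s)=\E(sU^a-1)_+$ is convex, with $0\leq\psi(s)\leq s$ and $0\leq\psi'\leq1$. For almost every $s>0$,
$$\Pp(U\leq s^{-\xi})=1+\psi(s)-s\psi'(s),\qquad \Pp(M/c\leq s^{-\xi})=e^{-\kappa\psi(s)}\geq e^{-t\psi(s)}.$$
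Consequently,
\begin{equation}\label{Eq_Site}
\E[U\vee(M/c)]\leq\int_0^\infty\xi s^{-\xi-1}\big[1-(1+\psi-s\psi')e^{-t\psi}\big]\dd s=\int_0^\infty\xi s^{-\xi-1}H(\psi(s))\,\dd s,
\end{equation}
where we integrated the term containing $\psi'$ by parts and put
$$H(x)=1-(1+x)e^{-tx}+\xi\,(1-e^{-tx})/t .$$
For $x\geq0$ we have $H'(x)=e^{-tx}(t(1+x)-\delta)$ and $H''(x)\leq t(1+\delta)$.

If $\psi$ is replaced by $\psi_0(s)=(s-1)_+$, both integrals in \eqref{Eq_Site} equal $1$. The difference $\zeta=\psi-\psi_0$ equals $\psi$ on $(0,1]$. On $[1,\infty)$ it equals $\E(1-sU^a)_+$, which is non-negative and non-increasing. By Taylor's formula,
$$\E[U\vee(M/c)]-1\leq\int_0^\infty\xi s^{-\xi-1}\Big[H'(\psi_0)\,\zeta+\frac{t(1+\delta)}2\,\zeta^2\Big]\dd s .$$
A direct integration shows that $V_i:=\int_0^1s^{-\xi-1}\psi(s)\,\dd s=\E\,\ell(U)$. Thus the linear term contributes $-\xi(\delta-t)V_i$ on $(0,1)$. On $(1,\infty)$, $H'(s-1)$ is negative before $s=\delta/t$ and positive afterwards. The monotonicity of $\zeta$ and \eqref{Eq_h} then give
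$$\int_1^\infty s^{-\xi-1}H'(s-1)\zeta(s)\,\dd s\leq\zeta(\delta/t)\int_1^\infty s^{-\xi-1}e^{-t(s-1)}(ts-\delta)\,\dd s=\zeta(\delta/t)\,(1-h(t,\xi))=0 .$$
For the quadratic term,
$$\int_0^\infty\xi s^{-\xi-1}\zeta^2\,\dd s\leq\psi(1)^2+\int_0^1\xi s^{-\xi-1}\psi^2\,\dd s=2\int_0^1s^{-\xi}\psi\psi'\,\dd s\leq2V_i .$$
Altogether, $\E[U\vee(M/c)]\leq1-(\xi\delta-2t)V_i$. Multiplying by $cw_i$ and summing over $i$, we get $1+\E\mu\leq c-c(\xi\delta-2t)V$, which is the result.
\end{proof}

The error $\mathcal{E}$ is controlled by the same quantity $V$.

\begin{Lem}\label{Lem_Second}
Let $\varepsilon=1-1/c$ and $b=\av{(1-\Mb U)_+}\in[0,1]$. Then
\begin{gather}
\mu\leq t^\xi/\delta,\qquad \mu\leq c(\delta+t)\,b+tV,\label{Eq_mu}\\
\varepsilon\leq\delta\,(V+\E b),\qquad \|b\|_2\leq\varepsilon+\sqrt{8V/3},\label{Eq_b}\\
\E v\leq\frac{ct}{2\xi-1}\,\min\big\{1,\ \varepsilon+\sqrt{16V/3}\big\}^2.\label{Eq_v}
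\end{gather}
\end{Lem}
\begin{proof}
Write $\Mb M=\Mb M_1$. This vector is stochastically smaller than $\Mb X$, so $\mu\leq\E\av{\Mb M}\leq t^\xi/\delta$. Next,
$$(M_i-W_i)_+\leq(M_i\wedge c)(1-U_i)_++(M_i-c)_+ .$$
By \eqref{Eq_h}, $\E[M_i\wedge c]\leq c\,\E[X_i\wedge1]=c(1-\xi\alpha)\leq c(\delta+t)$. Bounding a maximum by a sum, we also have
$$\E(M_i-c)_+\leq\kappa c\,\E\int_1^\infty(\rho^{-\xi}U_i-1)_+\,\dd\rho=\kappa c\,\xi\,\E\,\ell(U_i)\leq t\,\E\,\ell(U_i).$$
This proves \eqref{Eq_mu}.

Since $\av{\Mb U}=1/c$ and $\E U_i^a=1$, we have $\varepsilon=\E\av{\xi\Mb U^a+\delta-\Mb U}$. The function $\xi u^a+\delta-u$ equals $\xi\delta\,\ell(u)$ for $u>1$ and is at most $\delta(1-u)$ for $u\leq1$. This gives the first bound in \eqref{Eq_b}.

The function $\ell$ is convex and non-decreasing, with $\ell''(u)=a^2u^{a-2}\geq1/u$ for $u>1$. Hence, for $x\geq0$,
$$\ell(1+x)\geq(1+x)\log(1+x)-x\geq\tfrac38(x\wedge1)^2 .$$
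By Jensen's inequality, every non-negative vector $\Mb u$ therefore satisfies
\begin{equation}\label{Eq_Pinsker}
\big(\av{(\Mb u-1)_+}\wedge1\big)^2\leq\tfrac83\av{\ell(\Mb u)} .
\end{equation}
As $b=\varepsilon+\av{(\Mb U-1)_+}\leq1$, the second bound in \eqref{Eq_b} follows.

Finally, let $\Mb U'$ be an independent copy of $\Mb U$, and $d=\av{(\Mb U'-\Mb U)_+}$. For $\Mb y=\rho^{-\xi}c\,\Mb U'$ with $\rho>1$, we have $J_{\Mb y}\leq\rho^{-\xi}cd$. Thus
$$\E v\leq\frac{\kappa c^2}{2\xi-1}\,\E d^2\leq\frac{ct}{2\xi-1}\,\E d^2 .$$
Now $d\leq1$ and $d=\av{\Mb U\vee\Mb U'}-1/c\leq\varepsilon+\av{(\Mb U\vee\Mb U'-1)_+}$. We obtain \eqref{Eq_v} from \eqref{Eq_Pinsker} and $\ell(\Mb U\vee\Mb U')\leq\ell(\Mb U)+\ell(\Mb U')$.
\end{proof}

We can now prove our main result.

\begin{Th}\label{Th_Exact}
Let $\alpha\in[0.999,1)$ and $\xi\in\mathbb{R}$. Inequality \eqref{Eq_Sub} holds for every $n$ and every max-stable vector $(Y_1,\dots,Y_n)$ with shape parameters at most $\xi$ if and only if
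$$\int_0^\infty(1+u)^{-1-\xi}\,\alpha^u\,\dd u\geq1,$$
that is, if and only if $\xi\leq\xi^*(\alpha)$. Moreover, $1-\xi^*(\alpha)\sim(1-\alpha)\log(1/(1-\alpha))$ as $\alpha\to1$.
\end{Th}
\begin{proof}
Necessity is Proposition \ref{Prop_Nec}, and the asymptotic relation follows from Lemma \ref{Lem_Num}. For sufficiency, it is enough to prove \eqref{Eq_Goal} when $\xi=\xi^*(\alpha)$. Lemma \ref{Lem_Num} gives
$$a\leq1.0074,\qquad \frac1{2\xi-1}\leq1.015,\qquad t^\xi\leq1.052\,t,\qquad \frac{t^\xi}\delta\leq0.17 .$$

Suppose first that $\kappa\leq0.4\,t$. The variable $\av{\Mb M_1}$ has mean at most $0.17$ and, by the Poincar\'e inequality, variance at most $\kappa/(2\xi-1)$. By Chebyshev's inequality,
$$\Pp(L>1)\leq\Pp(\rho_1\leq1)+\Pp(\av{\Mb M_1}>1)\leq\kappa+\frac{1.015\,\kappa}{0.83^2}\leq0.99\,t\leq1-\alpha .$$

Suppose now that $\kappa>0.4\,t$. Then $K\leq a\,2.5^\delta(1+1/t)^\delta\leq1.07$, and $K\mu<1$ always by \eqref{Eq_mu}. Furthermore,
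\begin{equation}\label{Eq_E}
\mathcal{E}\leq\frac{1.09\,\mu^2+0.004\,v}{1-1.07\mu}+\frac{1.07^2\,v}{2(1-1.07\mu)^2}.
\end{equation}
We claim that
\begin{equation}\label{Eq_Claim}
\E\,\mathcal{E}\leq3.6\,ctV .
\end{equation}

\emph{Case $V\leq1$.} By \eqref{Eq_b}, $\varepsilon\leq2\delta$, so $c\leq1.015$, and \eqref{Eq_mu} gives $\mu\leq0.01$. Thus $\mathcal{E}\leq1.11\,\mu^2+0.59\,v$. By \eqref{Eq_b} again, $\varepsilon\leq\delta(\sqrt V+\varepsilon+\sqrt{8V/3})$, whence $\varepsilon\leq0.02\sqrt V$ and $\|b\|_2\leq1.66\sqrt V$. It follows from \eqref{Eq_v} that $\E v\leq5.6\,ctV$. From \eqref{Eq_mu} and $t\leq\delta/6.3$,
$$\|\mu\|_2\leq\big(1.015\times1.66\,(\delta+t)+t\big)\sqrt V\leq2.2\,\delta\sqrt V .$$
As $\delta^2\leq0.053\,t$, we get $\E\mu^2\leq0.26\,tV$. Since $1.11\times0.26+0.59\times5.6<3.6$, the claim holds.

\emph{Case $V>1$.} As $\mu\leq0.17$, \eqref{Eq_E} gives $\mathcal{E}\leq1.34\,\mu^2+0.87\,v$. By \eqref{Eq_v}, $\E v\leq1.015\,ctV$. Multiplying the two bounds in \eqref{Eq_mu}, we find
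$$\mu^2\leq ct^\xi+0.17\,(ct+tV)\leq1.4\,ctV .$$
Since $1.34\times1.4+0.87\times1.015<3.6$, the claim holds again.

Now $\delta-2at\geq4.2\,t$. Lemmas \ref{Lem_Occ} and \ref{Lem_Mean} and \eqref{Eq_Claim} therefore yield
$$\int_1^{\bar\sigma}\pi(\sigma)\,\dd\sigma\leq a(c-1)-4.2\,ctV+3.6\,ctV\leq a(c-1)=\int_1^{t/\kappa}s^{-\delta}\,\dd s .$$
For $1\leq s\leq t/\kappa$ we have $\delta\log s\geq t(s-1)/s\geq\kappa(s-1)$. The last integral is thus at most
$$\int_1^{t/\kappa}e^{-\kappa(s-1)}\,\dd s=\frac{1-e^{-(t-\kappa)}}\kappa ,$$
and \eqref{Eq_Occ} gives $\Pp(L\leq1)\geq e^{-t}=\alpha$.
\end{proof}

In particular, for each $\xi<1$ there is a level beyond which \eqref{Eq_Sub} holds for all max-stable vectors with shapes at most $\xi$. By Proposition \ref{Prop_Nec}, there is no such level when $\xi\geq1$.

\subsection{A sufficient condition at lower levels}

The preceding proof needs the ratio $\delta/t$ to be large enough, and this ratio grows only like $\log(1/t)$. At lower levels we use the gap $\E(1-X_1)_+-\E(1-L)_+$. Its rate of change with the intensity of the storms can be computed in two ways, by scaling and by adding storms. For $p\in(0,1)$, let
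$$\iota(p)=-\frac{(1-p)\log(1-p)}p=1-\sum_{k\geq1}\frac{p^k}{k(k+1)},$$
which is a decreasing function.

\begin{Th}\label{Th_Lower}
Let $\alpha,\xi\in(0,1)$ and $p=t(1-\xi)^{-1/\xi}$. If $p<1$ and
\begin{equation}\label{Eq_Suff}
\iota(p)-\frac t2\geq\frac1{h(t,\xi)},
\end{equation}
then $(\alpha',\xi)$ is admissible for every $\alpha'\in[\alpha,1)$.
\end{Th}
\begin{proof}
The hypotheses are preserved when $t$ decreases, so it suffices to prove \eqref{Eq_Goal} at level $\alpha$. We use the notation of Section \ref{Subsec_Poisson} and write $h=h(t,\xi)$. Let
$$S=\av{(\Mb X-1)_+},\qquad Q=\av{(1-\Mb X)_+}=\sum_iw_i\int_0^1\I\{X_i\leq z\}\,\dd z .$$
Then $L-1=S-Q$, and $S\wedge Q=Q-(1-L)_+$. Let $G(s)$ be the expectation of $S\wedge Q$ when $\Lambda$ is replaced by $s\Lambda$. Write $G=G(1)\geq0$, and $G'$ for the right derivative at $s=1$.

\emph{Step 1: scaling.} Replacing $\Lambda$ by $s\Lambda$ amounts to replacing $\Mb X$ by $s^\xi\Mb X$. For a positive variable $Y$, the right derivative of $\E(1-s^\xi Y)_+$ at $s=1$ is $\xi\,\E(1-Y)_+-\xi\,\Pp(Y<1)$. Applying this to the $X_i$ and to $L$, we obtain
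\begin{equation}\label{Eq_Scale}
G'=\xi G+\xi\,\big(\Pp(L<1)-\alpha\big).
\end{equation}

\emph{Step 2: adding storms.} We may instead add to $N$ an independent Poisson process with intensity $(s-1)\Lambda$. Given $\Mb X$, the number of new points which are not below $\Mb X$ is Poisson with mean at most $(s-1)t\sum_iX_i^{-a}$, a square-integrable variable. Since $S\wedge Q\leq1$, it follows that $G'=\E\int\Delta_{\Mb y}(S\wedge Q)\,\Lambda(\dd\Mb y)$.

Let $\chi=1\wedge(S/Q)$, with $\chi=1$ if $Q=0$. This functional is non-decreasing under the addition of points, and $S\wedge Q=\chi Q$. Given $X_i\leq z$, the process $N$ is Poisson with intensity $\Lambda_{i,z}$, the restriction of $\Lambda$ to $\{y_i\leq z\}$. Denote the corresponding expectation by $\E_{i,z}$. The function $\chi_i(z)=\E_{i,z}\chi$ is non-decreasing and at most $\E\chi$, and
$$G=\sum_iw_i\int_0^1F(z)\chi_i(z)\,\dd z .$$
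From $\Delta_{\Mb y}(\chi Q)=Q^{+\Mb y}\Delta_{\Mb y}\chi+\chi\Delta_{\Mb y}Q$ we get $G'=G_1-G_2$, where
$$G_1=\sum_iw_i\int_0^1F(z)\,\E_{i,z}\Big[\int\Delta_{\Mb y}\chi\,\Lambda_{i,z}(\dd\Mb y)\Big]\dd z,\qquad G_2=\sum_iw_i\int_0^1tz^{-a}F(z)\chi_i(z)\,\dd z .$$
As $tz^{-a}F(z)=\xi zF'(z)$, \eqref{Eq_h} gives $\int_0^1tz^{-a}F(z)\,\dd z=\xi\alpha(1-\xi h)$. Chebyshev's integral inequality for the measure $F(z)\,\dd z$ on $(0,1)$, applied to the oppositely monotone functions $z^{-a}$ and $\chi_i(z)$, then yields
\begin{equation}\label{Eq_G2}
G_2\leq(1/h-\xi)\,G .
\end{equation}

\emph{Step 3: a bound on $\chi_i$.} We have $\xi\chi\leq S+(\xi-Q)_+$, because $S\geq\chi Q$ and $0\leq\chi\leq1$. By Jensen's inequality,
$$S+(\xi-Q)_+\leq S+\av{(\xi-(1-\Mb X)_+)_+}=\av{(\Mb X-\delta)_+}.$$
Therefore $\chi_i(z)\leq\E\chi\leq a\int_\delta^\infty tu^{-a}\,\dd u=p$.

\emph{Step 4: a lower bound on $G_1$.} Apply \eqref{Eq_Wu} under $\E_{i,z}$ to $\phi=1-\chi$. This is legitimate although $\phi$ may vanish: add a positive constant to $\phi$ and let it tend to $0$, noting that the integrand lies between $0$ and the integrable quantity $\Delta_{\Mb y}\chi$. With the Mecke equation, we obtain
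$$\E_{i,z}\int\Delta_{\Mb y}\chi\,\Lambda_{i,z}(\dd\Mb y)\geq-(1-\chi_i(z))\log(1-\chi_i(z))+\E_{i,z}\Big[\phi\log\phi+\phi\sum_{\Mb y\in N}\log\frac{\phi^{-\Mb y}}\phi\Big],$$
where the bracket is $0$ if $\phi=0$. By Step 3, the first term on the right is at least $\iota(p)\chi_i(z)$.

Let $\tilde X_i$ be the second largest $i$-th coordinate among the storms, and $\tilde S=\av{(\tilde{\Mb X}-1)_+}$. Then $\sum_{\Mb y\in N}(S-S^{-\Mb y})=S-\tilde S$. On $\{\phi>0\}=\{L<1\}$ we have $\phi^{-\Mb y}\geq\phi+(S-S^{-\Mb y})/Q$. Since $\sum_k\log(1+x_k)\geq\log(1+\sum_kx_k)$ for $x_k\geq0$, the bracket is, on this event, at least
$$\phi\log\Big(\phi+\frac{S-\tilde S}Q\Big)=\phi\log\Big(1-\frac{\tilde S}Q\Big)\geq-\frac{\tilde S}Q .$$
The last step uses $\phi\leq1-\tilde S/Q$ and $(1-x)\log(1-x)\geq-x$. Integrating against $w_iF(z)\,\dd z$ and summing over $i$ gives
$$G_1\geq\iota(p)\,G-\E\big[\tilde S\,\I\{L<1\}\big].$$
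For $z\geq1$, let $N_{i,z}$ be the number of storms with $y_i>z$. By the Mecke equation and the monotonicity of $L$,
$$2\,\Pp(\tilde X_i>z,\,L<1)\leq\E\big[N_{i,z}\,\I\{N_{i,z}\geq2,\,L<1\}\big]\leq tz^{-a}\,\Pp(X_i>z,\,L<1).$$
Integration over $z>1$ shows that $\E[\tilde S\,\I\{L<1\}]\leq(t/2)\,\E[S\,\I\{L<1\}]\leq tG/2$. Hence $G_1\geq(\iota(p)-t/2)G$.

Combining this with \eqref{Eq_Scale} and \eqref{Eq_G2}, we conclude that
$$\xi\,\big(\Pp(L<1)-\alpha\big)\geq\Big(\iota(p)-\frac t2-\frac1h\Big)G\geq0,$$
which proves \eqref{Eq_Goal}.
\end{proof}

Table \ref{Tab_Values} evaluates these conditions at the usual levels. The entries follow from $\xi h(t,\xi)=1-e^tt^\xi\,\Gamma(1-\xi,t)$, where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$\alpha$ & $\xi^*(\alpha)$ & Admissible $\xi$ & Left side of \eqref{Eq_Suff} & Right side of \eqref{Eq_Suff}\\
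\hline
$0.9$ & $0.688$ & $0.30$ & $0.750$ & $0.704$\\
$0.95$ & $0.827$ & $0.63$ & $0.838$ & $0.835$\\
$0.99$ & $0.955$ & $0.88$ & $0.937$ & $0.930$\\
$0.995$ & $0.975$ & $0.92$ & $0.957$ & $0.948$\\
$0.999$ & $0.9935$ & $\xi^*(\alpha)$ & \multicolumn{2}{c}{by Theorem \ref{Th_Exact}}\\
\hline
\end{tabular}
\caption{Sub-additivity can fail for shapes above $\xi^*(\alpha)$ (rounded values). It always holds for shapes up to the value in the third column.}
\label{Tab_Values}
\end{table}

\section{Spatial risk measures associated with value-at-risk and applications to wind extremes}\label{Sec_Spatial}

\subsection{Theory}

Since admissibility does not involve the dimension, it passes from sums to integrals. Neither stationarity nor mixing is required.

\begin{Th}\label{Th_Spatial}
\begin{enumerate}
\item Let $(\alpha,\xi)$ be admissible, with $\xi\in(0,1)$. Let $Z^{(\mathrm s)}$ be a measurable simple max-stable field on $\mathbb{R}^2$, and $E$ a deterministic, non-negative and locally integrable exposure. Let $D:(0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and assume that, for some $w\geq0$,
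\begin{equation}\label{Eq_Dom}
D(z)\leq D(1/t)+w\,g_\xi(tz),\qquad z>0 .
\end{equation}
Then the cost field $C(\Mb x)=E(\Mb x)D(Z^{(\mathrm s)}(\Mb x))$ belongs to $\mathcal{C}$ and
\begin{equation}\label{Eq_Spatial}
\mathcal{R}_{3,\alpha}(A,C)\leq\frac1{\nu(A)}\int_A\VaR(C(\Mb x))\,\nu(\dd\Mb x),\qquad A\in\mathcal{A}.
\end{equation}
\item Let $\alpha\in[0.999,1)$ and $\beta>0$. Inequality \eqref{Eq_Spatial} holds for $C=(Z^{(\mathrm s)})^\beta$ and all measurable simple max-stable fields $Z^{(\mathrm s)}$ if and only if $\beta\leq\xi^*(\alpha)$.
\end{enumerate}
\end{Th}
\begin{proof}
1. By \eqref{Eq_Dom} and $\xi<1$, the function $\Mb x\mapsto\E C(\Mb x)$ is locally integrable, so $C\in\mathcal{C}$. Also, $\VaR(C(\Mb x))=E(\Mb x)D(1/t)$. We may assume that $\int_AE\,\dd\nu>0$. Let $P_A$ be the probability measure on $A$ with density proportional to $E$, let $X=(tZ^{(\mathrm s)})^\xi$, and put $L=\int X\,\dd P_A$. By \eqref{Eq_Dom}, it suffices to show that $\Pp(L\leq1)\geq\alpha$.

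As in the proof of Theorem 1 in \citet{koch19a}, draw sites $\Mb x_1,\Mb x_2,\dots$ independently from $P_A$ and independently of the field. Since $L$ is a.s.\ finite, $L_n=n^{-1}\sum_{i\leq n}X(\Mb x_i)$ converges a.s.\ to $L$. Conditioning on the sites and using Lemma \ref{Lem_Red}, we have $\Pp(L_n\leq1)\geq\alpha$. Thus $\Pp(L\leq1)\geq\limsup_n\Pp(L_n\leq1)\geq\alpha$.

2. Sufficiency follows from Theorem \ref{Th_Exact} and Point 1 with $\xi=\beta$. For necessity, cut a square $A$ into $n$ strips of equal area. Let $Z^{(\mathrm s)}$ equal the variable $Z_i$ of \eqref{Eq_Holes} on the $i$-th strip, and $Z_1$ outside $A$. If $\beta>\xi^*(\alpha)$, the proof of Proposition \ref{Prop_Nec} shows that \eqref{Eq_Spatial} fails for large $n$.
\end{proof}

\subsection{Application}

In the model of \citet{koch19b}, the wind speed $Z$ is max-stable, the exposure equals $1$, and the cost is a power $\beta$ of the wind speed, with $\beta$ up to $12$. We take the positive part of $Z$ so that the damage function is monotone.

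\begin{Corr}\label{Cor_Wind}
Let $Z$ be a measurable max-stable field with GEV parameters $\eta$, $\tau$ and $\xi_0$. Let $\beta\geq1$, $C=(Z_+)^\beta$ and $\alpha\in[1/2,1)$. Assume that $z_\alpha=\VaR(Z(\Mb 0))$ is positive, and put
$$\gamma_\alpha=\max\{\xi_0,\ \tau t^{-\xi_0}/z_\alpha\}.$$
If $(\alpha,\beta\gamma_\alpha)$ is admissible, then $\mathcal{R}_{3,\alpha}(A,C)\leq\VaR(C(\Mb 0))$ for all $A\in\mathcal{A}$.
\end{Corr}
\begin{proof}
Write $\gamma=\gamma_\alpha$ and $r=\tau t^{-\xi_0}/(\gamma z_\alpha)\in(0,1]$. For $z>0$,
$$\frac{\eta+\tau g_{\xi_0}(z)}{z_\alpha}=1+r\gamma\,g_{\xi_0}(tz)\leq1+r\gamma\,g_\gamma(tz)=1-r+r(tz)^\gamma .$$
By convexity, the $\beta$-th power of the right side is at most $1-r+r(tz)^{\beta\gamma}=1+r\beta\gamma\,g_{\beta\gamma}(tz)$. Hence $D(z)=(\eta+\tau g_{\xi_0}(z))_+^\beta$ satisfies \eqref{Eq_Dom} with $\xi=\beta\gamma$, which lies in $(0,1)$ by Proposition \ref{Prop_Nec}. Theorem \ref{Th_Spatial} applies.
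\end{proof}

\citet{koch19b} uses $\eta=30$, $\tau=3$ and $\xi_0=-0.2$ as typical values for annual wind speed maxima. They give $\gamma_{0.95}<0.0452$. The estimates reported there for the region around Paris, $\eta=25.72$, $\tau=2.50$ and $\xi_0=-0.14$, give $\gamma_{0.95}<0.052$. In both cases $\gamma_\alpha$ decreases with $\alpha$, so $\beta\gamma_\alpha<0.63$ for all $\beta\leq12$ and $\alpha\geq0.95$. By Theorem \ref{Th_Lower} and Table \ref{Tab_Values}, Corollary \ref{Cor_Wind} applies throughout this range. For these parameters, spreading a given exposure over a region never requires more capital than concentrating it at one site. This holds for regions of any size and shape, and for every max-stable dependence structure.

\section{Conclusion}\label{Sec_Conclusion}

For confidence levels of at least $0.999$, we have determined exactly how heavy the tails of max-stable losses may be if VaR is to be sub-additive in every dimension and under every dependence structure. The threshold is strictly below the finite-mean boundary and is set by almost comonotonic losses. At lower levels we have given a necessary condition and a sufficient one, and the latter covers the wind loss models above from level $0.95$ onwards.

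Two questions remain. We do not know whether $\xi^*(\alpha)$ is also the exact threshold at levels such as $0.95$ or $0.995$; Table \ref{Tab_Values} shows the remaining gap. Moreover, our results compare a region with its individual sites. They do not give the axiom of spatial sub-additivity of \citet{koch17}, which compares two nested regions, because aggregated losses are in general not max-stable.

\end{document}
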